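\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{cex}{Counterexample}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\rel}{\mathrm{rel}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}

\title{Thin Boundaries and Sum-of-Squares Convergence Rates for Reachable Sets of Polynomial Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a polynomial control system with a compact input set, a finite horizon, a semialgebraic target, bounded trajectories and no state constraints. We prove that all initial states in a compact set, except for a set of volume $O(\eps^\alpha)$, satisfy a dichotomy. Either no state within distance $\eps$ can be brought within $\eps$ of the target, even by relaxed inputs, or every such state can be steered exactly into the target by an input with at most $\lceil 1/\eps\rceil$ constant pieces. The exponent $\alpha>0$ depends only on the dynamics and the input set. No controllability, convexity or Lie rank condition is assumed. In particular, the boundary of the reachable set has box dimension less than the state dimension $n$. If the strong accessibility rank condition holds everywhere with brackets of length at most $r$, we obtain the sharp dimension bound $n-1/r$ for arbitrary targets and almost every horizon. When state constraints are inactive, we deduce that Sum-Of-Squares (SOS) outer approximations of reachable sets converge in volume at a polynomial rate. For an open target $\{g<\gamma\}$ this requires that $\gamma$ is not a local minimum value of $g$. We also obtain a polynomial $L^1$ rate for SOS approximation of truncated, possibly discontinuous, value functions with terminal constraints.
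\end{abstract}

\section{Introduction}
Consider the control system
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t),\mbf u(t)),\qquad \mbf u(t)\in U,\qquad t\in[0,T],
\end{equation}
where $f:\R^n\times\R^m\to\R^n$ is polynomial and $U\subset\R^m$ is nonempty and compact. The backward reachable set $BR(K)$ of a target $K\subset\R^n$ consists of the initial states that some input steers into $K$ at time $T$. Reachable sets are the basic objects of safety analysis, and are often computed through a Value Function (VF)~\cite{MBT}. If $V$ is the infimum of $g(x(T))$ over all inputs, as a function of the initial state, then $BR(\{g<0\})=\{V<0\}$.

Jones and Peet~\cite{JP} proposed Sum-Of-Squares (SOS) programs whose solutions $P_d\le V$ converge to $V$ in $L^1$, and deduced that $\{P_d\le0\}$ converges in volume to $\{V\le0\}$. They pointed out that this does not establish convergence to the reachable set $\{V<0\}$. Their argument also gives no rate. The obstacle is not peculiar to SOS programming. A computation of finite precision cannot in general distinguish a state that can be steered into $K$ from one that can only be steered very close to $K$, and it is not clear that such states are few. This leads to two questions.
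\begin{enumerate}[label={\bfseries Q\arabic*:},leftmargin=*]
\item How large is the set of initial states whose reachability can be changed by a perturbation of size $\eps$?
\item Do SOS approximations converge to the reachable set itself, and how fast?
\end{enumerate}

\subsection{\textbf{Q1}: The Size Of The Boundary Of A Reachable Set}
Reachable sets need not be subanalytic~\cite{LS}, so tame geometry does not answer \textbf{Q1}. Neither does a Sard theorem for the endpoint map, since the Sard conjecture for such maps is false~\cite{LRT,WZ}. Under a Lie rank condition, reachable sets have dense interior~\cite{SJ,Krener}, and for affine systems with quadratic input cost the VF is continuous on an open dense subset of that interior~\cite{BB}. These statements leave room for exceptional sets of positive measure. Interior sphere properties and perimeter bounds~\cite{CF,CC}, as well as bounds on the number of switchings~\cite{Sussmann}, are known under structural hypotheses on the system. The closest result we know of is due to Bellettini and Le Donne~\cite{BL}. They proved a cone property and density estimates for sets with constant normal in Carnot groups, and showed that such sets can have infinite Euclidean perimeter. A fixed-time reachable set has no cone that works at all of its boundary points, and a general polynomial system is neither homogeneous nor bracket generating.

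We answer \textbf{Q1} in Theorem~\ref{thm:main}. If $K$ is semialgebraic, the relevant trajectories are bounded and there are no state constraints, then the ambiguous states in a compact set have volume $O(\eps^\alpha)$, where $\alpha>0$ depends only on $f$ and $U$. The target may be a single point, and the system may be uncontrollable. Consequently $\partial BR(K)$ has box dimension at most $n-\alpha$, and inputs with $N$ constant pieces do as well as relaxed inputs outside a set of volume $O(N^{-\alpha})$. If a Lie rank condition holds at one point, the dimension bound extends to arbitrary targets and to the interior of arbitrary state constraint sets (Corollary~\ref{cor:dim}). If it holds everywhere with brackets of length at most $r$, then for almost every $T$ the dimension is at most $n-1/r$ (Theorem~\ref{thm:sharp}). Section~\ref{sec:ex} shows that this bound is attained, and that state constraints without a rank condition can produce a boundary of positive measure.

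Our proof uses three known ideas: Krener's construction of normal inputs~\cite{Krener}; the nilpotent approximation of Rothschild and Stein~\cite{RS}, made uniform by finite generation as in Street's quantitative Frobenius theorem~\cite{Street}; and the passage from porosity to power decay of volume~\cite{Salli,Buckley}. The new steps are a steering lemma that is uniform across the singular orbits of the system, and an estimate in the directions that no input can influence.

\subsection{\textbf{Q2}: Convergence Rates For SOS Approximations}
Convergence in volume, without a rate, was proved in~\cite{JP} and, for a different hierarchy, by Henrion and Korda~\cite{HK}. The latter work allows state constraints, and assumes that the ordinary and relaxed reachable sets have equal volume. Rates are known for the volume of a semialgebraic set~\cite{KH,STL}, and for optimal control problems under regularity assumptions on the VF~\cite{KHJ,STL}. They do not apply to general reachable sets or to discontinuous VFs.

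We answer \textbf{Q2} when, as in~\cite{JP}, no trajectory from the region of interest can violate the state constraint. Theorem~\ref{thm:sets} shows that the sublevel sets computed in~\cite{JP} converge to $BR(\{g\le\gamma\})$ at a rate $O(d^{-\beta})$ for every $\gamma$. The strict sublevel sets converge to $BR(\{g<\gamma\})$ at such a rate whenever $\gamma$ is not one of the finitely many local minimum values of $g$. Theorem~\ref{thm:sos} gives a polynomial $L^1$ rate for truncated VFs with terminal constraints, without any constraint qualification. The exponents $\beta>0$ depend on the problem and we do not optimize them.

\section{Notation}
\subsection{Standard Notation}
Lebesgue measure is $\mu$, and $B(x,\eps)$ is an open Euclidean ball. The volume metric is $D_V(A,A')=\mu(A\setminus A')+\mu(A'\setminus A)$. A set is semialgebraic if it is a finite Boolean combination of sets $\{h\ge0\}$ with $h$ polynomial; it need not be closed. The flow of a vector field $X$ is $e^{tX}$, and $[X,Y]=DY\,X-DX\,Y$.

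\subsection{Non-Standard Notation}
We write $A^\eps=\{x:\dist(x,A)<\eps\}$. A bounded set with $\mu(A^\eps)=O(\eps^\alpha)$ has upper box dimension, and hence Hausdorff dimension, at most $n-\alpha$. For a function $v$ of time, $\|v\|_*=\sup_t|\int_0^tv|$. An $N$-piece input is a piecewise constant $U$-valued function with at most $N$ pieces. We denote by $\mcl Q_d(h_1,\dots,h_k)$ the set of polynomials $s_0+\sum s_ih_i$ in which each $s_i$ is SOS of degree at most $d$. The letter $C$ denotes constants that may depend on the problem data but not on the small parameters or on $d$. A constant is \emph{structural} if it depends only on $f$ and $U$.

\section{Reachability Problems}
The vector fields $f(\cdot,u)$, $u\in U$, lie in a finite-dimensional space. Choose $u_0,\dots,u_q\in U$ so that the $f(\cdot,u_i)$ form an affine basis of their affine hull. With $X_0=f(\cdot,u_0)$ and $X_i=f(\cdot,u_i)-X_0$ we have
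\[
f(\cdot,u)=X_0+\sum_{i=1}^q\pi_i(u)X_i
\]
for a continuous map $\pi:U\to\R^q$. Let $W$ be the convex hull of $\pi(U)$. A \emph{relaxed input} is a measurable function $v:[0,T]\to W$, and $\phi(x,t,v)$ is the solution of $\dot x=X_0+\sum v_iX_i$ starting at $x$, when it exists. We identify a measurable input $\mbf u$ with $\pi\circ\mbf u$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For $N>q$, each relaxed input is within $C/N$ of an $N$-piece input in $\|\cdot\|_*$. To see this, apply Carath\'eodory's theorem to its means over $\lfloor N/(q+1)\rfloor$ equal intervals.
\item The relaxed inputs are totally bounded in $\|\cdot\|_*$, by the Arzel\`a--Ascoli theorem.
\item If a relaxed trajectory stays in a fixed compact set, then changing its initial state and its input (in $\|\cdot\|_*$) by a small amount $\eta$ moves it by at most $C\eta$. This follows from integration by parts and Gronwall's inequality.
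\end{enumerate}

\begin{defn}
We denote by $BR_N(K)\subset BR(K)\subset BR_\rel(K)$ the sets of $x$ such that $\phi(x,T,v)\in K$ for some $N$-piece, ordinary or relaxed input $v$, respectively. Given a compact region of interest $\Lambda\subset\R^n$, the \textbf{ambiguous set} is
\begin{equation}\label{eq:layer}
\mcl L_\eps(K)=\Lambda\cap\big(BR_\rel(K^\eps)\big)^\eps\cap\big(\R^n\setminus BR_{\lceil1/\eps\rceil}(K)\big)^\eps .
\end{equation}
\end{defn}
Thus $\Lambda\setminus\mcl L_\eps(K)$ is the set where the dichotomy in the abstract holds.

\begin{defn}
The problem $\{f,U,T,\Lambda,K\}$ is \textbf{confined} if there are $\eps_0\in(0,1]$ and a compact set $\Omega$ that contains every relaxed trajectory with $x(0)\in\Lambda^{\eps_0}$ and $x(T)\in K^{\eps_0}$.
\end{defn}
By (F1) and (F3), this holds for every $K$ if all trajectories from $\Lambda$ stay in a compact set on $[0,T]$, as assumed in~\cite{JP}. By time reversal it also holds if all trajectories run backward from $K$ stay in a compact set. Replacing $f$ by $-f$ therefore transfers our results to forward reachable sets.

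\begin{defn}
The \textbf{rank condition of step $r$} holds at $x$ if $\R^n$ is spanned by the values at $x$ of $X_1,\dots,X_q$ and of the brackets of $X_0,\dots,X_q$ of lengths $2,\dots,r$. The \textbf{rank condition} holds at $x$ if this is true for some $r$.
\end{defn}
This is the strong accessibility condition of~\cite{SJ}. We assume it only where stated.

\section{Polynomial Systems Are Uniformly Nilpotent At Small Scales}\label{sec:lift}
In this section we show the following.
\begin{enumerate}[label=(\Alph*)]
\item The displacement between two trajectories can be described by an element of a fixed nilpotent Lie algebra.
\item Over short times this element evolves almost as it would in the corresponding group.
\item The first $\delta$ units of time of any trajectory can be replaced so that a whole ball of initial states, of size comparable to $\delta$, joins it.
\end{enumerate}
Throughout, base points lie in a fixed closed ball $\Omega'$. Smallness thresholds may depend on $\Omega'$.

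\subsection{Relative Coordinates For Pairs Of Trajectories}
Let $\mathfrak f$ be the free Lie algebra on $\xi_0,\dots,\xi_q$, graded by bracket length, and let $a\mapsto X_a$ be the homomorphism with $\xi_i\mapsto X_i$. Let $\mathfrak f'$ be spanned by $\xi_1,\dots,\xi_q$ and all brackets of length at least two. The fields $X_a$, $a\in\mathfrak f'$, generate a submodule of $\R[x]^n$. By Hilbert's basis theorem there is $r\ge1$ such that those of degree at most $r$ already generate it.

Let $\fg\subset\mathfrak f$ be the span of the elements of degree at most $r$. Discarding terms of higher degree makes $\fg$ a nilpotent Lie algebra, with simply connected group $\mathbb G$. The ideal $\fh=\fg\cap\mathfrak f'$ has codimension one. Put $p=\dim\fh$, and regard $W$ as a subset of $\mathrm{span}(\xi_1,\dots,\xi_q)$. Give $\fg$ a Euclidean norm in which different degrees are orthogonal. Let $\Delta_\delta$ multiply elements of degree $k$ by $\delta^k$, and set
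\[
X_a^\delta=X_{\Delta_\delta a}\quad(a\in\fg),\qquad E_\delta(x,b)=e^{X^\delta_b}x\quad(b\in\fh),\qquad E=E_1 .
\]

There is a bilinear map $[\cdot,\cdot]_{x,\delta}:\fg\times\fg\to\fh$, polynomial in $(x,\delta)$ and equal to the bracket of $\fg$ at $\delta=0$, such that
\begin{equation}\label{eq:bracket}
[X_a^\delta,X_b^\delta](x)=X^\delta_{[a,b]_{x,\delta}}(x).
\end{equation}
Indeed, let $a,b$ be basis elements of degrees $i,j$. If $i+j\le r$, take $[a,b]_{x,\delta}=[a,b]$. Otherwise $[X_a,X_b](x)=X_{\omega(x)}(x)$ for a polynomial map $\omega:\R^n\to\fh$, and we take $[a,b]_{x,\delta}=\delta^{i+j}\Delta_{1/\delta}\,\omega(x)$. This is polynomial in $\delta$ and vanishes at $\delta=0$.

\begin{lem}\label{lem:lift}
There is an open set $\mcl O\subset\R^n\times\fh\times\R$ containing $\{b=0\}\cup\{\delta=0\}$, and there are linear maps $\mathsf A:\fg\to\fg$ and $\mathsf M:\fh\to\fh$, analytic in $(x,b,\delta)\in\mcl O$, with the following properties. The map $\mathsf M$ is invertible, $\mathsf A-I$ takes values in $\fh$, and with $y=E_\delta(x,b)$,
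\begin{equation}\label{eq:push}
\partial_xE_\delta(x,b)\,X_a^\delta(x)=X^\delta_{\mathsf Aa}(y),\qquad \partial_bE_\delta(x,b)\,h=X^\delta_{\mathsf Mh}(y).
\end{equation}
Both maps are the identity at $b=0$. At $\delta=0$ we have $\mathsf A=e^{-\ad b}$ and $\mathsf M=\int_0^1e^{-t\ad b}dt$.
\end{lem}
\begin{proof}
Let $z(t)=e^{tX_b^\delta}x$, and for $a\in\fg$ and $h\in\fh$ solve the linear equation
\[
\dot e(t)=h-[b,e(t)]_{z(t),\delta},\qquad e(0)=a .
\]
Define $\mathsf A$ and $\mathsf M$ by $e(1)=\mathsf Aa+\mathsf Mh$. By~\eqref{eq:bracket}, the vector $w(t)=X^\delta_{e(t)}(z(t))$ satisfies
\[
\dot w=X^\delta_{\dot e}(z)+[X_b^\delta,X_e^\delta](z)+DX_b^\delta(z)\,w=DX_b^\delta(z)\,w+X_h^\delta(z),\qquad w(0)=X_a^\delta(x).
\]
This is the variational equation for $z$ when $x$ moves in the direction $X_a^\delta(x)$ and $b$ moves in the direction $h$, which proves~\eqref{eq:push}. Since $\dot e\in\fh$, both $\mathsf A-I$ and $\mathsf M$ take values in $\fh$. The formulas at $b=0$ and $\delta=0$ follow by solving for $e$, and show that $\mathsf M$ is unipotent there. Let $\mcl O$ be the set where $z$ exists on $[0,1]$ and $\mathsf M$ is invertible.
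\end{proof}

Let $a(t),a'(t)\in\fg$ be bounded and measurable, with $a'-a\in\fh$. By~\eqref{eq:push} and the chain rule,
\begin{equation}\label{eq:rel}
\dot x=X_a^\delta(x),\quad \dot b=\mathsf M^{-1}(a'-\mathsf Aa)\qquad\Longrightarrow\qquad y=E_\delta(x,b)\ \text{ solves }\ \dot y=X_{a'}^\delta(y).
\end{equation}
We first use this with $\delta=1$ and $b$ small. For small $s$ put $\mcl D(x,s)=\{E(x,b):|b|<s\}$, and $\mcl D(A,s)=\bigcup_{x\in A}\mcl D(x,s)$.

\begin{lem}\label{lem:transport}
Fix bounds on $|a|$, $|a'|$ and the length of the time interval. There is $C_0\ge1$ with the following property. Let $x(\cdot)$ be a trajectory of $X_a$ in $\Omega'$, and let $y(\cdot)$ be the trajectory of $X_{a'}$ that equals $E(x,b_0)$ at one end of the interval. If $|b_0|+\|a'-a\|_*$ is small, then on the whole interval
\[
y(t)=E(x(t),b(t))\quad\text{with}\quad|b(t)|\le C_0(|b_0|+\|a'-a\|_*).
\]
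\end{lem}
\begin{proof}
For small $b$, both $\mathsf A$ and $\mathsf M$ equal $I+O(|b|)$. So~\eqref{eq:rel} reads $\dot b=a'-a+O(|b|)$. Integrate from the given end and apply Gronwall's inequality.
\end{proof}

\subsection{The Small Scale Limit}
We next use~\eqref{eq:rel} with $\delta$ small and $b$ of order one. For $a:[0,1]\to\fg$, let $\Phi_a^\delta$ be the time-one map of $X^\delta_{a(t)}$. Let $G_a\in\mathbb G$ be the value at time one of the solution of $\dot G=Ga$ that starts at the identity.

\begin{lem}\label{lem:limit}
Fix bounds on $|a|$, $|a'|$ and $|b_0|$. For small $\delta$ and all $x\in\Omega'$,
\[
\Phi^\delta_{a'}(E_\delta(x,b_0))=E_\delta(\Phi_a^\delta(x),b_1),\qquad b_1=\log(G_a^{-1}e^{b_0}G_{a'})+O(\delta),
\]
with a uniform error term. If $a$ is constant and $a'$ is piecewise constant, then $b_1$ is a smooth function of $x$, $b_0$, $\delta$ and the values and durations of the pieces, including at $\delta=0$.
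\end{lem}
\begin{proof}
At $\delta=0$, the formula for the derivative of the exponential map turns~\eqref{eq:rel} into $\dot x=0$ and $\frac{d}{dt}e^b=e^b\,\mathsf M\dot b=e^ba'-ae^b$. The solution is uniformly bounded and satisfies $e^{b(1)}=G_a^{-1}e^{b_0}G_{a'}$. It therefore stays in a fixed compact subset of $\mcl O$, near which~\eqref{eq:rel} is smooth in $(x,b,\delta)$. Both claims follow from the dependence of solutions on parameters.
\end{proof}

Define $\mcl B(x,\delta)=\{E_\delta(x,b):|b|<1\}$ and $\mcl B(A,\delta)=\bigcup_{x\in A}\mcl B(x,\delta)$. These balls may have empty interior in $\R^n$. They increase with $\delta$, because $|\Delta_tb|\le t|b|$ for $0\le t\le1$. Also, $y\in\mcl B(x,\delta)$ if and only if $x\in\mcl B(y,\delta)$. Taking $a=0$ and $a'=h$ in Lemma~\ref{lem:limit} gives
\begin{equation}\label{eq:comp}
E_\delta(E_\delta(x,b),h)=E_\delta\big(x,\log(e^be^h)+O(\delta)\big).
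\end{equation}
Hence there is a structural constant $\kappa\ge1$ such that, for small $\delta$,
\begin{equation}\label{eq:tri}
y\in\mcl B(x,\delta)\quad\Longrightarrow\quad\mcl B(y,\delta)\subset\mcl B(x,\kappa\delta).
\end{equation}

\subsection{A Ball Of States Can Be Steered Onto Any Trajectory}
In the next lemma it is essential that $a$ comes from a finite set and does not depend on $x$.

\begin{lem}\label{lem:steer}
There are structural constants $\ell\in\mathbb N$, $\lambda\in(0,1)$ and $\rho>1$, and a structural finite set $\mcl N\subset\{a\in\fh:|a|<\rho\}$, such that the following holds for all small $\delta>0$. For each $b\in\fh$ with $|b|\le1$ and each relaxed input $v$, there is $a\in\mcl N$ such that, for all $x\in\Omega'$ and all $|h|,|h'|\le\lambda$, an $\ell$-piece input steers
\[
E_\delta(E_\delta(x,a),h)\qquad\text{to}\qquad\phi\big(E_\delta(E_\delta(x,b),h'),\delta,v\big)
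\]
in time exactly $\delta$.
\end{lem}
\begin{proof}
The elements $\zeta_0=\xi_0$ and $\zeta_i=\xi_0+\xi_i$ generate $\fg$, and $X_{\zeta_i}=f(\cdot,u_i)$. Let $\ell=p+1$. By Theorem~\ref{thm:krener} in the Appendix, some map
\[
\Gamma(\tau)=e^{\tau_1\zeta_{i_1}}\cdots e^{\tau_\ell\zeta_{i_\ell}}
\]
has rank $\ell$ at a point $\tau^*\in(0,\infty)^\ell$. Scaling $\tau$ composes $\Gamma$ with a dilation of $\mathbb G$, so we may assume that $\tau^*$ lies in $\Sigma=\{\tau\in(0,\infty)^\ell:\sum\tau_j=1\}$. The $\xi_0$-coordinate of $\log\Gamma(\tau)$ is $\sum\tau_j$. Hence $\Gamma:\Sigma\to e^{\xi_0}e^{\fh}$ is a local diffeomorphism at $\tau^*$.

Start at $E_\delta(E_\delta(x,a),h)$ and apply $u_{i_1},\dots,u_{i_\ell}$ for the durations $\delta\tau_1,\dots,\delta\tau_\ell$. By~\eqref{eq:comp} and Lemma~\ref{lem:limit}, we arrive at $E_\delta(e^{\delta X_0}x,\Psi_\delta(\tau))$, where $\Psi_\delta$ is smooth in $(x,\delta,a,h,\tau)$ and
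\[
\Psi_0(\tau)=\log\big(e^{-\xi_0}e^ae^h\Gamma(\tau)\big).
\]
In the same way, the point to be reached is $E_\delta(e^{\delta X_0}x,\psi+O(\delta))$, where
\[
\psi=\log\big(e^{-\xi_0}e^be^{h'}G\big),\qquad G=G_{\xi_0+v(\delta\,\cdot)}.
\]
Define $a_*\in\fh$ by $e^{a_*}\Gamma(\tau^*)=e^bG$. Since $W$ is bounded, $|a_*|\le\rho-1$ for a structural $\rho>1$.

The maps $\Psi_0$ with $|a|\le\rho$ and $|h|\le1$ form a compact family of local diffeomorphisms at $\tau^*$, independent of $x$. Moreover $\Psi_\delta\to\Psi_0$ in $C^1$ near $\tau^*$, uniformly in $(x,a,h)$. By the inverse function theorem there is a structural $\lambda_0>0$ such that, for small $\delta$,
\begin{equation}\label{eq:cover}
\Psi_\delta(\Sigma)\supset B(\Psi_0(\tau^*),\lambda_0).
\end{equation}
We have $\Psi_0(\tau^*)=\psi$ when $a=a_*$ and $h=h'=0$. By uniform continuity there is a structural $\lambda\in(0,1)$ such that $|\Psi_0(\tau^*)-\psi|\le\lambda_0/2$ whenever $|a-a_*|,|h|,|h'|\le\lambda$. Let $\mcl N$ be a finite $\lambda$-net in $\{|a|\le\rho-1\}$, and choose $a\in\mcl N$ within $\lambda$ of $a_*$. For small $\delta$, Eq.~\eqref{eq:cover} provides the required durations.
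\end{proof}

\section{Reachable Sets Have Thin Boundaries}
Fix a confined problem. Enlarge $\Omega$ to a closed ball containing $\Lambda^{\eps_0}$, and let $\Omega'$ be the closure of $\Omega^3$. Replacing $K$ by $K\cap\Omega^1$ preserves confinement and semialgebraicity, and does not change $\mcl L_\eps(K)$ for $\eps\le\eps_0$. So we assume $K\subset\Omega^1$. Every point and trajectory used below is a small perturbation of one in $\Omega^1$, and thus lies in $\Omega'$. We proceed in three steps.
\begin{enumerate}[label=(\Alph*)]
\item We show that a set with holes of the kind produced by Lemma~\ref{lem:steer}, over a range of scales, has small volume.
\item Some points near $K$ cannot be moved into $K$ along the fields $X_b$, $b\in\fh$. We show that few initial states lead to them.
\item We show that the rest of the ambiguous set has the holes required in (A).
\end{enumerate}

\subsection{Holes At Many Scales Imply Small Volume}
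\begin{lem}\label{lem:porous}
There is a structural $\theta>0$ such that the following holds for each small $\delta_0>0$. Let $S\subset\Omega$ be a countable union of compact sets, let $S'\subset\R^n$ be closed, and let $0<\delta_1\le\delta_0$. Suppose that for all $\delta\in[\delta_1,\delta_0]$,
\begin{equation}\label{eq:holes}
x\in\mcl B(S,\delta)\quad\Longrightarrow\quad\mcl B(E_\delta(x,a),\lambda\delta)\subset S'\ \text{ for some }a\in\mcl N.
\end{equation}
Then $\mu(S\setminus S')\le C\delta_1^\theta$, where $C$ does not depend on $S$, $S'$ or $\delta_1$.
\end{lem}
\begin{proof}
Let $Y_\delta=\{x\in\mcl B(S,\delta):\mcl B(x,\delta)\not\subset S'\}$. These sets are Borel, increase with $\delta$, and contain $S\setminus S'$.

Take $\delta\in[\delta_1,\delta_0]$ and $x\in Y_\delta$, and put $x'=E_\delta(x,a)$ with $a$ as in~\eqref{eq:holes}. Then $x'\notin Y_{\lambda\delta}$. Since $|a|<\rho$ we have $x\in\mcl B(x',\rho\delta)$, so~\eqref{eq:tri} gives $\mcl B(x,\delta)\subset\mcl B(x',\kappa\rho\delta)$. Thus $x'\in Y_{\kappa\rho\delta}$. We have shown that
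\[
Y_\delta\subset\bigcup_{a\in\mcl N}E_\delta\big(Y_{\kappa\rho\delta}\setminus Y_{\lambda\delta},\,-a\big).
\]
For small $\delta_0$ the maps $E_\delta(\cdot,-a)$ have Jacobian at most $2$. With $k=2|\mcl N|$ it follows that
\[
\mu(Y_{\lambda\delta})\le\mu(Y_\delta)\le k\big(\mu(Y_{\kappa\rho\delta})-\mu(Y_{\lambda\delta})\big),\qquad\text{so}\qquad\mu(Y_{\lambda\delta})\le\frac{k}{k+1}\,\mu(Y_{\kappa\rho\delta}).
\]
Iterating along $\delta=\delta_1(\kappa\rho/\lambda)^j\le\delta_0$ proves the claim with $\theta=\log(1+1/k)/\log(\kappa\rho/\lambda)$.
\end{proof}

\subsection{Few States Lead To A Miss That Cannot Be Corrected}
For small $s>0$ and $0<\eta\le s^2$, define
\begin{equation}\label{eq:bad}
Z=\{y\in K^\eta:\mcl D(y,s)\cap K=\emptyset\},\qquad\mcl E=\Lambda^{\eps_0}\cap BR_\rel(Z^\eta).
\end{equation}
The set $\mcl E$ is open, because $Z^\eta$ is.

\begin{lem}\label{lem:bad}
Suppose that $K$ is semialgebraic, or that the rank condition holds at some point. Then $\mu(\mcl E)\le C\eta^\nu s^{-p}$ for a structural $\nu\in(0,1]$.
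\end{lem}
\begin{proof}
Put $s'=s/(2C_0)$. In Parts 1 and 2 we prove, under the respective hypotheses, that
\begin{equation}\label{eq:local}
\mu(\mcl D(Z^\eta,s'))\le C\eta^\nu .
\end{equation}
In Part 3 we pass from this set to $\mcl E$.

\underline{\textbf{Part 1 of Proof:}} Suppose that $K$ is semialgebraic, and let $H=\mcl D(K,s')$. Since $E$ is analytic, the sets $H$ form a bounded subanalytic family indexed by $s'$. By Lemma~\ref{lem:tube} in the Appendix, $\mu((\partial H)^t)\le Ct$ for $t\le1$, uniformly in $s'$.

Let $z'\in Z^\eta$ and $|b|<s'$. Choose $z\in Z$ and $y\in K$ with $|z'-z|<\eta$ and $|z-y|<\eta$. Clearly $E(y,b)\in H$. On the other hand $E(z,b)\notin H$. Otherwise $E(E(z,b),-b')\in K$ for some $|b'|<s'$, and by Lemma~\ref{lem:transport} with $a=0$ and $a'=-b'$ this point lies in $\mcl D(z,s)$, contradicting $z\in Z$. The segment from $E(y,b)$ to $E(z,b)$ therefore meets $\partial H$. Both ends of this segment are within $C\eta$ of $E(z',b)$. Hence $\mcl D(Z^\eta,s')\subset(\partial H)^{C\eta}$, and~\eqref{eq:local} holds for every $\nu\le1$.

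\underline{\textbf{Part 2 of Proof:}} Suppose that the rank condition holds at some point. Let $\mbf X(y):\fh\to\R^n$ be the map $h\mapsto X_h(y)$, and let $\sigma(y)$ be its $n$-th singular value. By the choice of $r$, the polynomial $\det(\mbf X\mbf X^T)$ is not identically zero. Let $k\ge1$ bound its degree.

The map $b\mapsto E(y,b)$ has derivative $\mbf X(y)$ at $0$ and bounded second derivatives. By the contraction mapping theorem, $\mcl D(y,t)\supset B(y,\sigma(y)t/2)$ for $t\le\sigma(y)/C$. If $\sigma(y)\ge\eta^{1/4}$, we may take $t=\eta^{1/2}\le s$ and obtain $\mcl D(y,s)\supset B(y,\eta)$, so that $y\notin Z$. Since $\sigma$ is Lipschitz, $\sigma\le C\eta^{1/4}$ on $Z^\eta$. For small $b$, Eq.~\eqref{eq:push} gives
\[
\mbf X(E(y,b))=\partial_xE(y,b)\,\mbf X(y)\,(\mathsf A|_\fh)^{-1},
\]
so $\sigma(E(y,b))\le C\sigma(y)$. Thus $\det(\mbf X\mbf X^T)\le C\eta^{1/2}$ on $\mcl D(Z^\eta,s')$. Theorem~\ref{thm:remez} yields~\eqref{eq:local} with $\nu=1/(2k)$.

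\underline{\textbf{Part 3 of Proof:}} Fix a small $s_0>0$, and let $\{b_i\}$ be an $s'/(2C_0)$-net in $\{b\in\fh:|b|<s_0\}$ with at most $Cs^{-p}$ points. Given $z$ and $|b|<s_0$, choose a net point $b_i$ nearest to $b$. Apply Lemma~\ref{lem:transport} on $[0,1]$ with $a=b$, $a'=b_i$ and equal final points. It gives $E(z,b)=E(E(z,b'),b_i)$ with $|b'|<s'$. The maps $E(\cdot,b_i)$ have bounded Jacobians, so~\eqref{eq:local} implies
\[
\mu(\mcl D(Z^\eta,s_0))\le C\eta^\nu s^{-p}.
\]
A relaxed trajectory from $\mcl E$ to $Z^\eta\subset K^{2\eta}$ stays in $\Omega$. By (F2) and Lemma~\ref{lem:transport}, there are finitely many relaxed inputs $v_j$, independent of $\eta$ and $s$, such that each $x\in\mcl E$ satisfies $\phi(x,T,v_j)\in\mcl D(Z^\eta,s_0)$ for some $j$, along a trajectory in $\Omega'$. Along such trajectories, the Jacobian of the injective map $\phi(\cdot,T,v_j)$ is bounded below by Liouville's formula. Hence $\mu(\mcl E)\le C\mu(\mcl D(Z^\eta,s_0))$.
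\end{proof}

\subsection{The Ambiguous Set Has Polynomially Small Volume}
\begin{thm}\label{thm:main}
For every polynomial $f$ and nonempty compact $U$ there is $\alpha\in(0,1]$ with the following property. Let $\{f,U,T,\Lambda,K\}$ be confined, and suppose that at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $K$ is semialgebraic;
\item the rank condition holds at some point of $\R^n$.
\end{enumerate}
Then there is $C$ such that
\[
\mu(\mcl L_\eps(K))\le C\eps^\alpha\qquad\text{for all }\eps\in(0,1].
\]
\end{thm}
\begin{proof}
Since $\mcl L_\eps(K)\subset\Lambda$, we may assume that $\eps$ is small. Let $N=\lceil1/\eps\rceil$ and $S_0=\Lambda\cap(BR_\rel(K^\eps))^\eps$.

\underline{\textbf{Part 1 of Proof:}} We first choose the sets to which Lemma~\ref{lem:porous} will be applied. By confinement, (F1) and (F3), there is a constant $C_1$ such that the following holds with $\eta=C_1\eps$. For each $x_1\in S_0$ there is an $(N-\ell)$-piece input $\mbf u$ with
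\begin{equation}\label{eq:near}
\phi(\tilde x_1,T,\mbf u)\in K^\eta\cap B(\phi(x_1,T,\mbf u),\eta)\qquad\text{for all }\tilde x_1\in B(x_1,8\eps).
\end{equation}
Put $s=\eta^{\nu/(2p+2)}$, so that $\eta\le s^2$, and define $Z$ and $\mcl E$ by~\eqref{eq:bad}. Lemma~\ref{lem:bad} gives $\mu(\mcl E)\le C\eps^{\nu/2}$. Set
\[
S=S_0\setminus\mcl E,\qquad S'=\{x:B(x,\eps)\subset BR_N(K)\}.
\]
Then $S$ is a countable union of compact sets, $S'$ is closed, and $\mcl L_\eps(K)\subset\mcl E\cup(S\setminus S')$.

\underline{\textbf{Part 2 of Proof:}} We next move the terminal error to the initial time. Let $x_1\in S$, let $\mbf u$ satisfy~\eqref{eq:near}, and let $\tilde x_1\in B(x_1,8\eps)$. The point $y=\phi(\tilde x_1,T,\mbf u)$ lies in $K^\eta$. It does not lie in $Z$, since otherwise $\phi(x_1,T,\mbf u)\in Z^\eta$ and $x_1\in\mcl E$. So $\mcl D(y,s)$ contains a point of $K$. Run $\mbf u$ backward from that point. Lemma~\ref{lem:transport} shows that
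\begin{equation}\label{eq:hit}
\phi(E(\tilde x_1,b'),T,\mbf u)\in K\qquad\text{for some }|b'|\le C_0s .
\end{equation}

\underline{\textbf{Part 3 of Proof:}} We now verify~\eqref{eq:holes}. Fix $\delta_0\le\min\{T,1\}$ so small that Lemmas~\ref{lem:steer} and~\ref{lem:porous} apply, and that $E_\delta(\cdot,b)$ is $2$-Lipschitz on $\Omega'$ for $\delta\le\delta_0$ and $|b|\le\rho$. Put $\delta_1=(C_0s/\lambda)^{1/r}$, and let $\delta\in[\delta_1,\delta_0]$.

Let $x\in\mcl B(S,\delta)$, so that $x_1=E_\delta(x,b)\in S$ for some $|b|<1$. Let $\mbf u$ satisfy~\eqref{eq:near}, and let $a\in\mcl N$ be given by Lemma~\ref{lem:steer} for $b$ and $\mbf u$. A point of $\mcl B(E_\delta(x,a),\lambda\delta)$ has the form $x'=E_\delta(E_\delta(x,a),h)$ with $|h|<\lambda$. We must show that every $x''\in B(x',\eps)$ belongs to $BR_N(K)$. Define
\[
\tilde x=E_\delta(E_\delta(x'',-h),-a),\qquad\tilde x_1=E_\delta(\tilde x,b).
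\]
Then $x''=E_\delta(E_\delta(\tilde x,a),h)$ and $|\tilde x_1-x_1|<8\eps$. Take $b'$ from~\eqref{eq:hit} and put $h'=\Delta_{1/\delta}b'$. We have
\[
|h'|\le C_0s\,\delta^{-r}\le\lambda,\qquad E(\tilde x_1,b')=E_\delta(E_\delta(\tilde x,b),h').
\]
By Lemma~\ref{lem:steer} at the base point $\tilde x$, an $\ell$-piece input steers $x''$ to $\phi(E(\tilde x_1,b'),\delta,\mbf u)$ in time $\delta$. Continuing with $\mbf u$ on $[\delta,T]$, we arrive in $K$ by~\eqref{eq:hit}, having used at most $N$ pieces. This proves~\eqref{eq:holes}.

Lemma~\ref{lem:porous} now gives
\[
\mu(\mcl L_\eps(K))\le C\eps^{\nu/2}+Cs^{\theta/r}\le C\eps^\alpha,\qquad\alpha=\min\Big\{\frac\nu2,\ \frac{\nu\theta}{2r(p+1)}\Big\},
\]
and this exponent is structural.
\end{proof}

\begin{cor}\label{cor:dim}
Let $\alpha$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item Under the hypotheses of Theorem~\ref{thm:main}, the sets $\Lambda\cap\partial BR(K)$ and $\Lambda\cap\partial BR_\rel(K)$ have upper box dimension at most $n-\alpha$, and
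\[
\mu\big(\Lambda\cap BR_\rel(K)\setminus BR_N(K)\big)\le CN^{-\alpha}\qquad\text{for all }N\ge1.
\]
\item Suppose that the rank condition holds at some point. Let $K,\Theta\subset\R^n$ be arbitrary, and let $R$ be the set of states that can be steered into $K$ at time $T$ without leaving $\Theta$. For every compact $\Lambda$ in the interior of $\Theta$, the set $\Lambda\cap\partial R$ has upper box dimension at most $n-\alpha$.
\end{enumerate}
\end{cor}
\begin{proof}
For Statement 1, the problem stays confined when $\Lambda$ is replaced by the closure of $\Lambda^{\eps_0/2}$. For small $\eps$, the ambiguous set of this larger problem contains the $\eps$-neighborhoods of both boundaries in question. The displayed bound is the case $\eps=1/N$.

For Statement 2, choose a compact neighborhood $\Lambda'$ of $\Lambda$ and a time $t\in(0,T)$ such that trajectories from $\Lambda'$ stay in a compact subset of $\Theta$ up to time $t$. Let $K'$ be the set of states that can be steered into $K$ in time $T-t$ without leaving $\Theta$. On $\Lambda'$, the set $R$ agrees with the unconstrained reachable set of $K'$ with horizon $t$. Apply Statement 1 under hypothesis (b).
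\end{proof}

In particular, for confined problems with semialgebraic targets and no state constraints, the equality of volumes assumed in~\cite[Assumption 2]{HK} always holds on $\Lambda$.

\subsection{The Sharp Exponent For Almost Every Horizon}
The exponent in Theorem~\ref{thm:main} is small, because the position of the hole depends on the trajectory. If the horizon is allowed to vary, a single input suffices.

\begin{thm}\label{thm:sharp}
Suppose that the rank condition of step $r$ holds at every point. Let $K\subset\R^n$ be arbitrary and let $\Lambda$ be compact. For almost every $T>0$ there is $C$ such that
\[
\mu\big((\Lambda\cap\partial BR(K))^\eps\big)\le C\eps^{1/r}\qquad\text{for all }\eps\in(0,1].
\]
\end{thm}
\begin{proof}
Section~\ref{sec:lift} applies with this value of $r$. Indeed, $\mbf X(x):h\mapsto X_h(x)$ is onto for all $x$, so in~\eqref{eq:bracket} we may take $\omega=\mbf X^T(\mbf X\mbf X^T)^{-1}[X_a,X_b]$, and only the analyticity of $\omega$ was used.

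Let $R(t)$ be the reachable set with horizon $t>0$. It is measurable, since its boundary is null by Corollary~\ref{cor:dim} with $\Theta=\R^n$. Fix a compactly supported Lipschitz function $\chi\ge0$ equal to one on $\Lambda^1$, and put $w(t)=\int_{R(t)}\chi$. We work near the support of $\chi$.

Let $F_\delta$ be the flow map of the $\ell$-piece input with durations $\delta\tau^*$. Apply~\eqref{eq:cover} with $a=h=0$. The dilation $\Delta_\delta$ shrinks distances by a factor no smaller than $\delta^r$, and $b\mapsto E(x,b)$ is a submersion near $b=0$, uniformly in $x$. Hence there is $c_1>0$ such that, for small $\delta$,
\begin{equation}\label{eq:normal}
x\text{ can be steered in time }\delta\text{ to every point of }B(F_\delta x,2c_1\delta^r).
\end{equation}
Let $\eps=c_1\delta^r$ and $x\in(\partial R(T))^\eps$. The ball $B(x,\eps)$ meets $R(T)$, so $F_\delta^{-1}x\in R(T+\delta)$ by~\eqref{eq:normal}. It also contains a point $y\notin R(T)$. Since $F_\delta$ is $2$-Lipschitz, $y$ can be steered to $F_\delta x$ in time $\delta$, and so $F_\delta x\notin R(T-\delta)$. Because $F_\delta^{-1}R(T-\delta)\subset R(T)\subset F_\delta R(T+\delta)$, it follows that
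\[
1_{(\partial R(T))^\eps}\le1_{R(T+\delta)}\circ F_\delta^{-1}-1_{R(T-\delta)}\circ F_\delta .
\]
The maps $F_\delta^{\pm1}$ are within $C\delta$ of the identity in $C^1$. Multiplying by $\chi$ and changing variables gives
\[
\mu\big((\Lambda\cap\partial R(T))^\eps\big)\le w(T+\delta)-w(T-\delta)+C\delta .
\]
Similarly, $R(t)\subset F_\delta R(t+\delta)$ gives $w(t)\le w(t+\delta)+C\delta$. Thus $w(t)+Ct$ is nondecreasing, and $w$ is differentiable at almost every $T$. For these $T$ the last bound is $O(\delta)=O(\eps^{1/r})$.
\end{proof}

\section{VFs With Terminal Constraints Are H\"older Continuous In The Mean}
Let $c(x,u)$ and $g(x)$ be polynomials, and define
\begin{equation}\label{eq:vf}
\mcl J(x,\mbf u)=\int_0^Tc(\phi(x,t,\mbf u),\mbf u(t))\,dt+g(\phi(x,T,\mbf u)),\qquad V(x)=\inf\{\mcl J(x,\mbf u):\phi(x,T,\mbf u)\in K\},
\end{equation}
with $\inf\emptyset=\infty$. Because of the terminal constraint, $V$ may be discontinuous. It lies between the semicontinuous functions
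\begin{align*}
V_\eps^-(x)&=\inf_{|y-x|<\eps}\ \inf\{\mcl J(y,\mbf u):\phi(y,T,\mbf u)\in K^\eps\},\\
V_\eps^+(x)&=\sup_{|y-x|<\eps}\ \inf\{\mcl J(y,\mbf u):\phi(y,T,\mbf u)\in K,\ \mbf u\text{ is a }\lceil1/\eps\rceil\text{-piece input}\}.
\end{align*}

\begin{thm}\label{thm:vf}
Let $\{f,U,T,\Lambda,K\}$ be confined, with $K$ semialgebraic. There is $\alpha'>0$, depending only on $f$, $c$ and $U$, such that for each $M\in\R$ there is $C$ with
\[
\int_\Lambda\big(\min\{V_\eps^+,M\}-\min\{V_\eps^-,M\}\big)\,dx\le C\eps^{\alpha'}\qquad\text{for all }\eps\in(0,\eps_0].
\]
\end{thm}
\begin{proof}
By confinement there is $M'<M$ with $V_\eps^-\ge M'$ on $\Lambda$. Add a state $z$ with $\dot z=-c(x,u)$, and take
\[
\hat K=\{(y,z):y\in K,\ z\ge g(y)\},\qquad\hat\Lambda=\Lambda\times[M',M].
\]
The new problem is confined and $\hat K$ is semialgebraic. An input steers $(x,z)$ into $\hat K$ exactly when it steers $x$ into $K$ at cost at most $z$. Let $L_g$ be a Lipschitz constant of $g$ on a ball containing $\Omega^1$. If $(x,z)\in\hat\Lambda$ and $V_\eps^-(x)+L_g\eps<z<V_\eps^+(x)$, then $(x,z)\in\mcl L_\eps(\hat K)$. By Fubini's theorem the integral is at most $\mu(\mcl L_\eps(\hat K))+L_g\eps\mu(\Lambda)$. Now apply Theorem~\ref{thm:main}.
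\end{proof}

Multiplying the bound at $\eps=2^{-j}$ by $2^{j\beta}$ and summing over $j$ shows that $\min\{V,M\}$ satisfies a H\"older condition of every order $\beta<\alpha'$ at almost every point of $\Lambda$.

\section{SOS Approximations Converge At A Polynomial Rate}\label{sec:sos}
In this section we make the following assumption.
\begin{enumerate}[label=(H)]
\item The sets $\Omega=\{h_\Omega\ge0\}$ and $U=\{h_U\ge0\}$ are compact, and $K=\{h_K\ge0\}$ meets $\Omega$, where $h_\Omega,h_U,h_K$ are polynomials. Every trajectory from $\Lambda$ stays in $\Omega$ on $[0,T]$.
\end{enumerate}
For $M\in\R$, consider the following program over polynomials $P(x,t)$ of degree at most $d$:
\begin{equation}\label{eq:sos}
\begin{aligned}
\sup\ \int_\Lambda P(x,0)\,dx\quad\text{subject to}\quad&\nabla_tP+c+\nabla_xP^Tf\in\mcl Q_d(h_\Omega,h_U,t(T-t)),\\
&g-P(\cdot,T)\in\mcl Q_d(h_\Omega,h_K),\\
&M-P(\cdot,0)\in\mcl Q_d(h_\Omega).
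\end{aligned}
\end{equation}
When $h_K=1$ we also allow $M=\infty$, meaning that the last constraint is dropped. This case is the program of~\cite{JP} with weight concentrated at $t=0$. When $c=g=0$ and $M=1$, the polynomial $1-P(\cdot,0)$ majorizes the indicator function of $BR(K)$ on $\Lambda$, as in~\cite{HK}. We let $P_d$ denote any feasible polynomial whose objective is within $1/d$ of the supremum.

\subsection{Convergence To The VF}
\begin{thm}\label{thm:sos}
Assume (H), and let $V$ be as in~\eqref{eq:vf}. There are $C,\beta>0$ such that for all large $d$, Problem~\eqref{eq:sos} is feasible, $P_d(\cdot,0)\le\min\{V,M\}$ on $\Lambda$, and
\[
\int_\Lambda\big(\min\{V(x),M\}-P_d(x,0)\big)\,dx\le Cd^{-\beta}.
\]
\end{thm}
\begin{proof}
Integrating the first constraint along trajectories from $\Lambda$ to $K$ shows that every feasible $P$ satisfies $P(\cdot,0)\le\min\{V,M\}$ on $\Lambda$. It remains to construct a feasible polynomial with nearly this objective. If $M=\infty$, we carry out the construction with a finite $M\ge\sup_\Lambda V$. We smooth and certify as in~\cite{JP,KHJ,STL}, with Theorem~\ref{thm:vf} in place of continuity of $V$.

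Multiply $f$, $c$ and $g$ by a compactly supported smooth function of $x$ that equals one on $\Omega$. For these modified data, let $J_1(x,t)$, $t\in[-1,T]$, be the VF with no terminal constraint and with terminal cost
\[
g+L\min\{\dist(\cdot,K)/\eps,\,1\}.
\]
Here $L$ is fixed so large that every trajectory ending outside $K^\eps$ has cost at least $M$. Put $J=\min\{J_1,\,M+t\sup|c|\}$, and extend $J$ to be constant in $t$ on each side of $[-1,T]$. Then $J$ is uniformly bounded and $(C/\eps)$-Lipschitz. It satisfies
\[
J(\cdot,T)\le g\ \text{ on }K\cap\Omega,\qquad J(\cdot,0)\le M,\qquad J(\cdot,0)\ge\min\{V_\eps^-,M\}\ \text{ on }\Lambda .
\]
For the modified data, $\nabla_tJ_1+c+\nabla_xJ_1^Tf\ge0$ for all $u\in U$ and almost all $(x,t)\in\R^n\times[-1,T]$, by dynamic programming. The same inequality holds for $M+t\sup|c|$, and hence almost everywhere for their minimum $J$.

Convolve $J$ with a mollifier of radius $\eps^2$ that uses only earlier times. This changes $J$ by at most $C\eps$. Since $f$ and $c$ vary by at most $C\eps^2$ over the support of the mollifier, the differential inequality holds on $\R^n\times U\times[0,T]$ up to an error $C\eps$. The result has $C^3$ norm $O(\eps^{-5})$. So on any fixed cube it is within $\eps$, in $C^1$, of a polynomial of degree $\eps^{-O(1)}$, for instance a Bernstein polynomial. Subtract $C'\eps(1+T-t)$ from this polynomial, with $C'$ a large constant, and call the result $P$.

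The three polynomials constrained in~\eqref{eq:sos}, formed with the original data, are at least $\eps$ on $\Omega\times U\times[0,T]$, on $\Omega\cap K$ and on $\Omega$, respectively. They are $O(1/\eps)$ on the cubes required by Theorem~\ref{thm:putinar}, provided the cube above was taken large enough. That theorem gives $k$, independent of $\eps$, such that $P$ is feasible whenever $\eps$ is small and $d\ge\eps^{-k}$. By Theorem~\ref{thm:vf},
\[
\int_\Lambda P(\cdot,0)\ge\int_\Lambda\min\{V_\eps^-,M\}-C\eps\ge\int_\Lambda\min\{V,M\}-C(\eps^{\alpha'}+\eps).
\]
Taking $\eps=d^{-1/k}$ completes the proof.
\end{proof}

\subsection{Convergence To The Reachable Set}
\begin{thm}\label{thm:sets}
Assume (H), and consider Problem~\eqref{eq:sos} with $c=0$, $h_K=1$ and $M=\infty$. For every $\gamma\in\R$ there are $C,\beta>0$ such that, for all large $d$,
\[
D_V\big(\Lambda\cap BR(\{g\le\gamma\}),\ \{x\in\Lambda:P_d(x,0)\le\gamma\}\big)\le Cd^{-\beta}.
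\]
If $\gamma$ is not a local minimum value of $g$, then also
\[
D_V\big(\Lambda\cap BR(\{g<\gamma\}),\ \{x\in\Lambda:P_d(x,0)<\gamma\}\big)\le Cd^{-\beta}.
\]
In both cases the first set is contained in the second.
\end{thm}
\begin{proof}
The inclusions follow from $P_d(\cdot,0)\le V$. Let $K'$ be $\{g\le\gamma\}$ in the first case and $\{g<\gamma\}$ in the second. In either case $K'$ is semialgebraic, with closure $\{g\le\gamma\}$. Apply Theorem~\ref{thm:loj} on $\Omega$ to $\max\{g-\gamma,0\}$ and $\min\{\dist(\cdot,K'),1\}$. It gives $k>0$ such that, for small $\eta$,
\[
\Omega\cap\{g<\gamma+\eta\}\subset(K')^\eps,\qquad\eps=C\eta^{1/k}.
\]
Let $x\in\Lambda\setminus BR(K')$ satisfy $P_d(x,0)\le\gamma$. If $V(x)<\gamma+\eta$, then $x\in\mcl L_\eps(K')$. Otherwise $V(x)-P_d(x,0)\ge\eta$. By Theorem~\ref{thm:main} and Chebyshev's inequality, the set of such $x$ has volume at most
\[
C\eta^{\alpha/k}+C\eta^{-1}d^{-\beta_0},
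\]
where $\beta_0$ is the exponent in Theorem~\ref{thm:sos}. Take $\eta=d^{-\beta_0/2}$.
\end{proof}

The restriction on $\gamma$ cannot be dropped. Take $\dot x=u$, $U=[-1,1]$, $T=1$, $g=x^2$, $\Lambda=[-2,2]$ and $\Omega=[-3,3]$. Then $BR(\{g<0\})$ is empty. For large $d$, however, $P_d(\cdot,0)$ is a nonzero polynomial that is nonpositive on $[-1,1]$, and hence negative almost everywhere there.

\section{Examples: Sharpness Of The Exponent And The Role Of State Constraints}\label{sec:ex}
\begin{ex}[The exponent $1/r$ is sharp]\normalfont
Identify the free nilpotent group of rank two and step $r$ with $\R^k$ by exponential coordinates. Its generating fields $Y_1,Y_2$ are polynomial. Let $\mathsf d$ be its Carnot--Carath\'eodory distance. Balls of radius $\delta$ have volume proportional to a fixed power of $\delta$, and the first coordinate is $1$-Lipschitz. Consider
\[
\dot y=u_1Y_1(y)+u_2Y_2(y),\qquad\dot z=u_3,\qquad\sqrt{u_1^2+u_2^2}\le u_3\le1 .
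\]
The rank condition of step $r$ holds everywhere. For compact $F\subset\R^k$,
\[
R:=BR(F\times\{0\})=\{(y,z):\mathsf d(y,F)\le-z\le T\}.
\]
Let $\delta_j=2^{-j}$, let $F_j$ be a maximal $4\delta_j$-separated subset of $[\frac1{2j+1},\frac1{2j}]\times[0,1]^{k-1}$ for $\mathsf d$, and let $F$ be the closure of $\bigcup_jF_j$. The balls of radius $4\delta_j$ centered in $F_j$ cover this box. So the disjoint balls of radius $\delta_j/2$ have total volume at least $j^{-2}/C$.

Choose $w$ in the top layer of the group with $\mathsf d(0,w)=2\delta_j$. Then $|w|\le C\delta_j^r$ and $yw=y+w$. If $j$ is large and $\mathsf d(y,F_j)\le\delta_j/2$, the triangle inequality gives $\mathsf d(y+w,F)\ge3\delta_j/2$. So for $\delta_j/2<-z<3\delta_j/2$ we have $(y,z)\in R$ and $(y+w,z)\notin R$. With $\eps=2C\delta_j^r$ this gives
\[
\mu((\partial R)^\eps)\ge\frac{\eps^{1/r}}{C'\log^2(1/\eps)} .
\]
Thus $\partial R$ has upper box dimension at least $n-1/r$ for every $T$, where $n=k+1$.
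\end{ex}

\begin{cex}[State constraints without the rank condition]\normalfont
We construct a closed semialgebraic state constraint for which the reachable set has a boundary of positive measure. Take $s,a\in\R$ and $z,w,u\in\mathbb C^2$, with
\[
\dot s=-1,\qquad\dot a=0,\qquad\dot z=w,\qquad\dot w=u,\qquad|u|\le L .
\]
Put $s_0=1/(2\pi)$, and let $\Theta$ be the union of $\{s\le0\}$ and the sets
\begin{gather*}
\{s\ge s_0,\ |z_1-s_0^5|+|z_2-s_0^5|\le L(s-s_0)\},\\
\{0\le s\le s_0,\ s^2w_1=(i-5s)z_1,\ s^2w_2=(ia-5s)z_2,\ |z_1-s^5|+|z_2+s^5|\ge s^7\}.
\end{gather*}
Let $K=\Theta$, $T=3$ and $\Lambda=\{1\le s\le2,\ 0\le a\le1,\ |z|\le1,\ |w|\le1\}$. For large $L$, the set $\Lambda$ lies in the interior of $\Theta$.

On a trajectory from $\Lambda$ that stays in $\Theta$, the constraints force
\[
z_1=s^5e^{i\vartheta},\qquad z_2=s^5e^{ia\vartheta},\qquad\vartheta=1/s-2\pi,\qquad0<s\le s_0 .
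\]
This curve has bounded acceleration. For large $L$, cubic interpolation joins any state in $\Lambda$ to its starting point within $\Theta$. Hence a state in $\Lambda$ belongs to the constrained reachable set exactly when $a$ belongs to
\[
F=\{a\in[0,1]:|e^{i\vartheta}-1|+|e^{ia\vartheta}+1|\ge(2\pi+\vartheta)^{-2}\text{ for all }\vartheta\ge0\}.
\]
This closed set omits every $(2j+1)/(2k)$, so it has empty interior. If the inequality fails at $\vartheta$, let $2\pi k$ be the multiple of $2\pi$ nearest to $\vartheta$. Using $|e^{it}-1|\ge2|t|/\pi$ for $|t|\le\pi$, we find that $k\ge1$ and $\dist(ka,\mathbb Z+\frac12)<\frac14(2\pi k)^{-2}$. Therefore $\mu([0,1]\setminus F)\le\sum_k\frac12(2\pi k)^{-2}=\frac1{48}$. The states of $\Lambda$ with $a\in F$ have positive measure, and all of them are boundary points.
\end{cex}

\section{Conclusion}
For a confined polynomial reachability problem with a semialgebraic target and no state constraints, the states whose reachability is sensitive to perturbations of size $\eps$ occupy volume $O(\eps^\alpha)$. This estimate bounds the dimension of the boundary, the size of the relaxation gap, and the number of switchings needed from most initial states. It also closes the gap between sublevel sets and reachable sets left open in~\cite{JP}, except at local minimum values of the terminal cost, where convergence can fail. Under a global rank condition of step $r$ we found the sharp exponent $1/r$ for almost every horizon. We do not know whether it holds for every horizon.

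\appendix[Results Used In The Proofs]
\begin{thm}[Krener~\cite{Krener}; see also {\cite[Ch.~8]{AS}}]\label{thm:krener}
Let a family of smooth vector fields on an $\ell$-dimensional manifold be bracket generating at every point. For each $x$ there are members $Y_1,\dots,Y_\ell$ of the family such that $\tau\mapsto e^{\tau_\ell Y_\ell}\circ\cdots\circ e^{\tau_1Y_1}(x)$ has rank $\ell$ at some $\tau\in(0,\infty)^\ell$.
\end{thm}

The next estimate is classical~\cite{YC}. We recall its proof because we need uniformity in the parameter. By a bounded subanalytic family we mean the fibers of a bounded subanalytic subset of $\R\times\R^n$.

\begin{lem}\label{lem:tube}
For a bounded subanalytic family $\{H_s\}$ there is $C$ such that $\mu((\partial H_s)^t)\le Ct$ for all $s$ and all $t\in(0,1]$.
\end{lem}
\begin{proof}
By o-minimality~\cite{DM}, each $\partial H_s$ is null, and the number of components of its intersection with an affine subspace is bounded independently of $s$ and the subspace. Take a grid of side $t$ with no vertex in $\partial H_s$. If a closed grid cube meets $\partial H_s$, choose a face of least dimension $j\ge1$ that does so. The relative interior of this face contains a whole component of the intersection of $\partial H_s$ with the plane of the face. Only $O(t^{j-n})$ grid planes of dimension $j$ meet a fixed ball. Hence $O(t^{1-n})$ cubes meet $\partial H_s$.
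\end{proof}

\begin{thm}[Brudnyi and Ganzburg~\cite{BG}]\label{thm:remez}
If $h$ is a nonzero polynomial of degree at most $k\ge1$ and $\Omega'$ is a ball, there is $C$ such that $\mu(\{x\in\Omega':|h(x)|\le t\})\le Ct^{1/k}$ for all $t>0$.
\end{thm}

\begin{thm}[\L ojasiewicz inequality, {\cite[Cor.~2.6.7]{BCR}}]\label{thm:loj}
Let $h_1,h_2$ be continuous semialgebraic functions on a compact semialgebraic set. If $h_2$ vanishes wherever $h_1$ does, then $|h_2|^k\le C|h_1|$ for some $k,C>0$.
\end{thm}

\begin{thm}[Baldi and Mourrain, {\cite[Thm.~1.7]{BM}}]\label{thm:putinar}
Suppose that $\varrho^2-|z|^2\in\mcl Q_{d_0}(h_1,\dots,h_j)$ for some $\varrho>0$ and $d_0$, and that $S=\{h_1\ge0,\dots,h_j\ge0\}$ is nonempty. There are $C,k$ such that every nonconstant polynomial $h$ that is positive on $S$ belongs to $\mcl Q_d(h_1,\dots,h_j)$ whenever
\[
d\ge C\Big(\deg h\cdot\frac{\max_{\|z\|_\infty\le\varrho}|h|}{\min_Sh}\Big)^k .
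\]
\end{thm}
The theorem is stated in~\cite{BM} for at least two variables, and the univariate case follows by adding a dummy variable. Its hypothesis holds for each constraint in~\eqref{eq:sos}. Indeed, $h_\Omega$, $h_U$ and $t(T-t)$ each define a compact set in their own variables, so Putinar's theorem~\cite{Putinar} certifies a ball constraint in each group of variables, and these certificates can be added.

\begin{thebibliography}{99}
\bibitem{MBT} I. M. Mitchell, A. M. Bayen and C. J. Tomlin, ``A time-dependent Hamilton--Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Automat. Control}, vol. 50, 2005.
\bibitem{JP} M. Jones and M. M. Peet, ``Polynomial approximation of value functions and nonlinear controller design with performance bounds,'' arXiv:2010.06828.
\bibitem{LS} S. \L ojasiewicz Jr. and H. J. Sussmann, ``Some examples of reachable sets and optimal cost functions that fail to be subanalytic,'' \emph{SIAM J. Control Optim.}, vol. 23, 1985.
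\bibitem{LRT} A. Lerario, L. Rizzi and D. Tiberio, ``A sub-Riemannian endpoint map with no regular values,'' arXiv:2609.05991.
\bibitem{WZ} B. Wang and I. Zelenko, ``An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps,'' arXiv:2610.24080.
\bibitem{SJ} H. J. Sussmann and V. Jurdjevic, ``Controllability of nonlinear systems,'' \emph{J. Differential Equations}, vol. 12, 1972.
\bibitem{Krener} A. J. Krener, ``A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems,'' \emph{SIAM J. Control}, vol. 12, 1974.
\bibitem{BB} D. Barilari and F. Boarotto, ``On the set of points of smoothness for the value function of affine optimal control problems,'' arXiv:1610.07556.
\bibitem{CF} P. Cannarsa and H. Frankowska, ``Interior sphere property of attainable sets and time optimal control problems,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 12, 2006.
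\bibitem{CC} P. Cannarsa and P. Cardaliaguet, ``Perimeter estimates for reachable sets of control systems,'' \emph{J. Convex Anal.}, vol. 13, 2006.
\bibitem{Sussmann} H. J. Sussmann, ``A bang-bang theorem with bounds on the number of switchings,'' \emph{SIAM J. Control Optim.}, vol. 17, 1979.
\bibitem{BL} C. Bellettini and E. Le Donne, ``Sets with constant normal in Carnot groups: properties and examples,'' arXiv:1910.12117.
\bibitem{RS} L. P. Rothschild and E. M. Stein, ``Hypoelliptic differential operators and nilpotent groups,'' \emph{Acta Math.}, vol. 137, 1976.
\bibitem{Street} B. Street, ``Multi-parameter Carnot--Carath\'eodory balls and the theorem of Frobenius,'' \emph{Rev. Mat. Iberoam.}, vol. 27, 2011.
\bibitem{Salli} A. Salli, ``On the Minkowski dimension of strongly porous fractal sets in $\R^n$,'' \emph{Proc. London Math. Soc.}, vol. 62, 1991.
\bibitem{Buckley} S. M. Buckley, ``Is the maximal function of a Lipschitz function continuous?'' \emph{Ann. Acad. Sci. Fenn. Math.}, vol. 24, 1999.
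\bibitem{HK} D. Henrion and M. Korda, ``Convex computation of the region of attraction of polynomial control systems,'' \emph{IEEE Trans. Automat. Control}, vol. 59, 2014; arXiv:1208.1751.
\bibitem{KH} M. Korda and D. Henrion, ``Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets,'' arXiv:1612.04146.
\bibitem{STL} C. Schlosser, M. Tacchi and A. Lazarev, ``Convergence rates for the moment-SoS hierarchy,'' arXiv:2402.00436.
\bibitem{KHJ} M. Korda, D. Henrion and C. N. Jones, ``Convergence rates of moment-sum-of-squares hierarchies for optimal control problems,'' arXiv:1609.02762.
\bibitem{AS} A. A. Agrachev and Y. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\bibitem{DM} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol. 84, 1996.
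\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR Izv.}, vol. 7, 1973.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BM} L. Baldi and B. Mourrain, ``On the effective Putinar's Positivstellensatz and moment approximation,'' \emph{Math. Program.}, vol. 200, 2023; arXiv:2111.11258.
\bibitem{Putinar} M. Putinar, ``Positive polynomials on compact semi-algebraic sets,'' \emph{Indiana Univ. Math. J.}, vol. 42, 1993.
\end{thebibliography}

\end{document}
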